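# Table Size, Working Memory and the Performance of Exact Generators for Monotone, Log-Concave and Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Table methods such as the "Ahrens algorithm" save evaluations of the density by storing a hat and a squeeze. We ask how few evaluations per variate any exact generator needs if it has a read-only table of $S$ bits and may keep $m$ bits from one call to the next. Other work within a call is not charged. For $C\log^2S\le m\le S$ we determine the worst-case answer up to powers of $\log S$. It is $1/(Sm)$ for monotone densities on $[0,1]$ with a fixed bound, and $1/(S^3m)$ for univariate log-concave densities with standardised mode and scale. We also find it for Hölder log-densities on the cube, for every fixed smoothness and dimension. A constant number of registers can change the order of convergence. For log-concave densities $O_\varepsilon(\log S)$ bits of memory give $S^{-3+\varepsilon}$, whereas with $\log_2S$ bits the classical order $S^{-2}$ cannot be improved.

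AMS Subject Classification: 65C10, 68Q17, 68W20

## 1 Introduction

A generator for an expensive density can avoid most evaluations by looking up a hat and a squeeze in a table. For monotone densities it is enough to use constant hats on $N$ strips; see Devroye [6, Chapter VIII] and Ahrens [2], whose equal area rule needs a single table. Hörmann [12] proved that this rule takes $O((k+\log N)/N)$ evaluations per variate for large $N$, if the density is decreasing on $[0,1]$ and bounded by $e^k$. For log-concave densities exponential hats lead to the order $N^{-2}$ [13, Chapter 4]. These results describe particular algorithms. They leave open the best performance that is possible with a given amount of storage.

Storage is of two kinds. The table is only read and can be shared by many streams of variates. Working memory is written and belongs to one stream, and table methods use none. A few registers seem useless, because the variates must be exactly independent and the registers hold far less information than the table. We show that they are useful, and that in many cases the effects of the two kinds of storage multiply.

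Devroye [7] studied the total number of evaluations for $n$ variates, without a limit on storage. Adaptive rejection sampling [10, 1] uses memory to refine the hat. Chewi et al. [5] count the evaluations needed to construct a hat. The closest work on storage is that of Bringmann and Larsen [4], who trade table size against query time for general discrete distributions, without memory between calls. Draper, Harris and Saad [8, 9] trade such memory against the consumption of random bits, and we adopt their distinction between persistent and temporary space.

We write $A_f$ for the integral of a quasi-density $f$. A *generator* for a class $\mathcal F$ consists of a set-up, which maps each $f\in\mathcal F$ to a table of $S$ bits, and a sampling routine, which is the same for all $f$. In each call the routine reads the table and a memory of $m$ bits (initially zero), draws fresh random numbers and evaluates $f$ at adaptively chosen points. Then it returns a variate and overwrites the memory. Nothing else survives the call. Real arithmetic and temporary storage within a call are not charged. The returned variates must be independent with density exactly $f/A_f$. Put

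$$E_f=\limsup_{t\to\infty}\frac1t\,\mathbb E(\text{number of evaluations in the first } t \text{ calls}),$$

and let $E(\mathcal F)=E(\mathcal F;S,m)$ be the infimum of $\sup_{f\in\mathcal F}E_f$ over all generators. We consider three classes.

- $\mathcal M_k$: non-increasing $f$ on $[0,1]$ with $f(0)=1$ and $A_f\ge e^{-k}$.
- $\mathcal L$: log-concave $f$ on $\mathbb R$ with $\max f=f(0)=1$ and $1/2\le A_f\le2$.
- $\mathcal H_{s,d}$: positive $f$ on $[0,1]^d$ such that $\log f$ lies in the unit ball of the Hölder space of order $s>0$. That is, its derivatives up to order $r=\lceil s\rceil-1$ are bounded by 1, and those of order $r$ are $(s-r)$-Hölder with constant 1. We put $\theta=s/d$.

Unless stated otherwise, constants depend at most on $s$ and $d$, and $S$ is larger than such a constant. We write $X\lesssim Y$ for $X\le C(\log S)^CY$, and $X\approx Y$ if this holds in both directions.

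**Theorem 1.** *Let $1\le k\le S/\log^2S$.*

*(i) For $0\le m\le\log_2S$ we have*

$$E(\mathcal M_k)\approx k/S,\qquad E(\mathcal L)\approx S^{-2},\qquad E(\mathcal H_{s,d})\approx S^{-\theta}.$$

*(ii) For $C\log^2S\le m\le S$ we have*

$$E(\mathcal M_k)\approx\frac kS\min\Big(1,\frac km\Big),\qquad E(\mathcal L)\approx\frac1{S^3m},$$

$$E(\mathcal H_{s,d})\approx\begin{cases}\min\big(S^{-\theta},\,S^{1-2\theta}/m\big)&\text{if }\theta\ge1/2,\\ \min\big(S^{-\theta},\,m^{-\theta/(1-\theta)}\big)&\text{if }\theta<1/2.\end{cases}$$

*(iii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $S\ge C_\varepsilon$ and $m\ge C_\varepsilon\log S$ imply*

$$E(\mathcal L)\le S^{-3+\varepsilon}\qquad\text{and, if }\theta>1,\qquad E(\mathcal H_{s,d})\le S^{1-2\theta+\varepsilon}.$$

The upper bounds are proved in Sections 2 and 3. The lower bounds, which are not restricted to rejection algorithms, are proved in Section 4.

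## 2 Counter approach

To see the idea, take $N$ strips of equal area and a hat with relative error $N^{-2}$. Draw a block of $N^3$ variates from the hat. Each strip receives about $N^2$ points, with random fluctuations of size $N$, and its expected count is wrong by about one point. Instead of correcting every strip by one point, we can choose one strip at random and correct it by $N$ points. This takes one counter and a few evaluations, and it is right to first order.

The difficulty is to make this exact. Almost all strips are unattended at any time, but the probabilities must also be right for the blocks in which these strips behave atypically.

Fix $D=2^\ell\ge2$, a power of two $n\le D$, a distribution $P$ on $\mathbb R^d$, and at most $D$ functions $\psi_i$ with values in $\{0,1/D,\dots,1\}$. All these are known to the routine. We generate blocks $X_1,\dots,X_n$ and write $\mathbb E_P$ for expectation under $P^n$.

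A *period* $\tau$ is one of the $2n-1$ dyadic intervals of the times $1,\dots,n$, and $\tau_0$ is the whole block. The *counter* $(i,\tau)$ is $\sum_{t\in\tau}\psi_i(X_t)$. Its name and its value take $O(\ell)$ bits.

A function of the block is *$r$-local on $\tau$* if it depends on at most $r$ counters, all with periods contained in $\tau$. Let $\mathcal C_r(\tau)$ be the set of finite sums of non-negative $r$-local functions. We write $\|W\|_r\le\gamma$ if $W$ is a finite sum of $r$-local functions whose supremum norms add up to at most $\gamma$. Clearly

$$\mathcal C_r\,\mathcal C_{r'}\subset\mathcal C_{r+r'},\qquad\|WW'\|_{r+r'}\le\|W\|_r\|W'\|_{r'},\qquad\|W\|_r\le\gamma\ \Rightarrow\ \gamma\pm W\in\mathcal C_r.\tag{1}$$

**Lemma 2.** *Let $W=\prod_tw_t(X_t)\prod_\tau V_\tau$ with bounded $w_t\ge0$ and $V_\tau\in\mathcal C_{r_\tau}(\tau)$. Suppose that $\mathbb E_PW>0$ and that $\sum_{\tau\ni t}r_\tau\le r$ for every $t$. A routine that knows the factors can return a block with distribution proportional to $W\,dP^n$, one variate per call, using $O((r+1)\ell)$ bits of memory.*

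*Proof.* In each $V_\tau$ collect the terms that depend on the same counters, so that a term is identified by the names of its counters. A state consists of the time and, for each running period, one term and the current values of its counters. This takes $O((r+1)\ell)$ bits.

Step $t$ chooses a term for each period that begins at $t$, chooses $X_t$ and updates the counters. Give this step the weight $w_t(X_t)P(dX_t)$ times the values of the terms whose periods end at $t$. This defines non-negative kernels $k_t(z;dx,z')$ whose product, summed over the states, is $W\,dP^n$. Now apply Doob's transform: put $H_n=1$ and $H_{t-1}(z)=\sum_{z'}\int k_t(z;dx,z')H_t(z')$. The kernels $k_t(z;dx,z')H_t(z')/H_{t-1}(z)$ are transition probabilities, and their product telescopes to the required distribution. ∎

**Theorem 3.** *Let $1\le\nu\le\ell$ be an integer, $\alpha=2^{-\nu}/48$ and $\lambda=12\ell$. Let $a_i$ be coefficients that depend on $f$ and can all be computed with $D$ evaluations in total. Suppose that the routine knows numbers $b_i\ge|a_i|$ and $c_i$, and powers of two $n_i\le n$, with the following properties.*

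*(a) $c_i\ge\lambda\max\big(1,(n_i\int\psi_i^2dP)^{1/2}\big)$ and $\sum_ib_ic_i\le\alpha$.*

*(b) There is a random procedure using at most $q$ evaluations, $q\ge1$, that returns $(i,\operatorname{sign}a_i)$ with probability $|a_i|c_in/(\alpha n_i)$ for each $i$, and returns nothing otherwise.*

*Then independent variates with distribution proportional to $\exp(\sum_ia_i\psi_i)\,dP$ can be generated with $O(\ell^2/\nu)$ bits of memory and $O(q)$ expected evaluations per block of $n$ variates.*

*Proof.* Put $\eta=D^{-12}$, $R=\lceil12\ell/\nu\rceil$ and $p(x)=\sum_{r=0}^Rx^r/r!$. Then

$$\sum_{r>R}(2\alpha)^r/r!\le\eta/2.\tag{2}$$

*Step 1: Truncated counters.* Let $\Delta_i(\tau)$ be the counter $(i,\tau)$ minus its mean under $P^n$. Call the counter *large* if $|\tau|\le n_i$ and $|\Delta_i(\tau)|>c_i$. For $|\tau|\le n_i$ let $\tilde\Delta_i(\tau)$ be the point of $[-c_i,c_i]$ closest to $\Delta_i(\tau)$. For longer periods let $\tilde\Delta_i(\tau)$ be the sum of its values on the two halves. Put

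$$\Lambda_\tau=\sum_ia_i\tilde\Delta_i(\tau).$$

The probabilities in (b) add up to at most one, so $\|\Lambda_\tau\|_1\le\alpha$. Nothing is truncated in a period of length one. Hence the desired distribution of the block is proportional to $e^L\,dP^n$, where $L=\sum_t\Lambda_{\{t\}}$.

For $|\tau|=1$ put $U_\tau=0$. If $\tau$ has the halves $\tau_1,\tau_2$, let $U_\tau$ be the sum of $12b_ic_i$ over those $i$ with $n_i\ge|\tau|$ for which one of $(i,\tau)$, $(i,\tau_1)$, $(i,\tau_2)$ is large. This function does not involve the $a_i$. The $i$-th summand of $z=\Lambda_\tau-\Lambda_{\tau_1}-\Lambda_{\tau_2}$ vanishes unless $i$ contributes to $U_\tau$, and it is at most $3b_ic_i$ in absolute value. The $i$-th summands of $z$ and $U_\tau$ depend only on the counters $(i,\tau_1)$ and $(i,\tau_2)$. Therefore

$$U_\tau\pm4z\in\mathcal C_2(\tau),\qquad\|U_\tau\|_2\le12\alpha.\tag{3}$$

Write $x=\Lambda_{\tau_1}$, $y=\Lambda_{\tau_2}$, $w=\Lambda_\tau$ and $u=\eta+U_\tau$. We claim that

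$$p(x)p(y)-(1-u)p(w)\in\mathcal C_{2R}(\tau).\tag{4}$$

Indeed $p(x)p(y)=p(x+y)+e_1$, with $\|e_1\|_{2R}\le\eta/2$ by (2). Also $p(w)-p(x+y)=zg$, where $g$ is a polynomial in $w$ and $x+y$ with $\|g\|_R\le e^{2\alpha}\le2$. So the left side of (4) equals

$$u\big(p(w)-\tfrac12\big)+\big(\tfrac\eta2+e_1\big)+\tfrac14(U_\tau+4z)\big(1-\tfrac g2\big)+\tfrac14(U_\tau-4z)\big(1+\tfrac g2\big).$$

As $\|p(w)-1\|_R\le1/2$, the claim follows from (1) and (3). (This is a positivity certificate of the type studied by Handelman [11].)

*Step 2: A decomposition of $e^L$.* Call a period of length $2^j$ *closed* if $\nu$ divides $j+1$ or if it is $\tau_0$. Put $B_\tau=\eta$ for $|\tau|=1$, and recursively

$$B_\tau=\eta+U_\tau+B'_{\tau_1}+B'_{\tau_2},$$

where $B'_\tau=0$ for closed $\tau$ and $B'_\tau=B_\tau$ otherwise. Each $B_\tau$ is a sum of fewer than $2^\nu$ terms $\eta+U_{\tau'}$. So $B_\tau\in\mathcal C_2(\tau)$, $\|B_\tau\|_2\le1/2$ and $1-B_\tau\in\mathcal C_2(\tau)$. Put

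$$Y_\tau=p(\Lambda_\tau)(1-B_\tau),\qquad Y'_\tau=p(\Lambda_\tau)(1-B'_\tau).$$

Both belong to $\mathcal C_{R+2}(\tau)$. With $B_j=B'_{\tau_j}$ we have

$$Y'_{\tau_1}Y'_{\tau_2}-Y_\tau=(1-B_1)(1-B_2)\big[p(x)p(y)-(1-u)p(w)\big]+p(w)\big[B_1B_2(1-u)+u(B_1+B_2)\big].$$

By (4) this difference $F_\tau$ belongs to $\mathcal C_{3R}(\tau)$. For $\tau=\{t\}$ put $F_\tau=e^{\Lambda_\tau}-Y_\tau$. This is a function of $X_t$ alone, and it is non-negative by (2).

Start with $e^L=\prod_te^{\Lambda_{\{t\}}}$ and go through the periods in order of increasing length. At $\tau$ replace $e^{\Lambda_\tau}$ (if $|\tau|=1$) or $Y'_{\tau_1}Y'_{\tau_2}$ (otherwise) by $Y_\tau$. Note that $Y_\tau=Y'_\tau(1-B_\tau)$ for closed $\tau$, and $Y_\tau=Y'_\tau$ otherwise. We obtain

$$e^L=W_*+\sum_\tau W_\tau,\qquad W_*=p(\Lambda_{\tau_0})\,Q,\qquad Q=\prod_{\tau\text{ closed}}(1-B_\tau),\tag{5}$$

where $W_\tau$ is the amount lost at $\tau$. It is the product of $F_\tau$, of factors $Y'_{\tau'}$ or $e^{\Lambda_{\{t\}}}$ whose periods partition the complement of $\tau$, and of some factors of $Q$. Each time lies in at most $\ell/\nu+2$ closed periods. So Lemma 2 applies, with $r=O(\ell/\nu)$, to every summand in (5) that has positive mean.

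*Step 3: The remainders are small.* By (a) and Bernstein's inequality, a given counter is large with $P^n$-probability at most

$$2\exp\Big(-\frac{1}{2/\lambda^2+2/(3\lambda)}\Big)\le2e^{-\lambda}\le2\eta.$$

So some counter is large with probability at most $4D^2\eta$. If none is large, then $\Lambda_{\tau_0}=L$ and $Q\ge1-(2n-1)\eta$, and (2) gives $W_*\ge(1-2n\eta)e^L$.

The variable $\Lambda_{\{1\}}$ is centred and bounded by $\alpha$, and

$$(n\operatorname{Var}\Lambda_{\{1\}})^{1/2}\le\sum_i|a_i|c_i(n/n_i)^{1/2}\le\alpha.$$

Hence $\mathbb E_Pe^L\ge1$ and $\mathbb E_Pe^{2L}\le e^{4\alpha^2}\le2$. The Cauchy–Schwarz inequality now yields

$$\mathbb E_P(e^L-W_*)\le\big(2n\eta+(8D^2\eta)^{1/2}\big)\,\mathbb E_Pe^L\le D^{-2}\,\mathbb E_Pe^L.\tag{6}$$

*Step 4: The generator.* By (5) the desired distribution is a mixture, and by (6) the component $W_*$ has weight at least $1-D^{-2}$. At the start of a block we choose $W_*$ with probability $1-D^{-2}$, without evaluating $f$.

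Otherwise we compute all $a_i$, choose a summand of (5) according to the remaining weights, store its index and apply Lemma 2. The $a_i$ cannot be stored, so we compute them again in each of the $n$ calls. This case contributes at most $D^{-2}nD\le1$ expected evaluations.

It remains to sample from $W_*$. Run the procedure in (b). If it returns $i$, choose a period $\tau$ of length $n_i$ uniformly and put $\chi=(\operatorname{sign}a_i)\tilde\Delta_i(\tau)/c_i$. If it returns nothing, put $\chi=0$. Then $\chi$ is a random 1-local function with $|\chi|\le1$ and mean $\Lambda_{\tau_0}/\alpha$.

Let $\beta=p(\alpha)-1\le1/2$. Choose $r\in\{1,\dots,R\}$ with probability $\alpha^r/(r!\beta)$, take $r$ independent copies of $\chi$, and put

$$V=1+\beta\chi_1\cdots\chi_r.$$

The random function $V$ has mean $p(\Lambda_{\tau_0})$ and values in $[1/2,3/2]$. Accept it with probability $\frac23\mathbb E_P(VQ)/\mathbb E_PQ$, and repeat until acceptance. This probability is at least $1/3$ and is known without further evaluations. As the mean of $r$ is at most 2, the expected cost is at most $6q$.

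Store the accepted $V$ in $O(R\ell)$ bits and apply Lemma 2 to $VQ$, which needs no evaluations. The acceptance probability cancels the normalising constant of $VQ$. Thus the block has distribution proportional to $p(\Lambda_{\tau_0})Q\,dP^n=W_*\,dP^n$. ∎

Replacing the powers in an exponential series by products of unbiased estimates, as in Step 4, is a familiar device in exact simulation; see for example [3].

## 3 Tables with counters

To use more memory we split the domain into $G$ *groups* and run an independent copy of the generator of Theorem 3 in each. In our applications copy $g$ samples from a function $\tilde f$ restricted to group $g$. The integral $M_g$ of this restriction can be computed from the table and the $a_i$, and the table alone gives it up to a constant factor. So $O(\ell)$ further bits per group provide bounds

$$M_g^-\le M_g\le M_g^+\le(1+D^{-2})M_g^-.$$

We choose a group with weight $M_g^+$, keep it with probability $M_g/M_g^+$, and then ask its copy for the next variate. We compute $M_g$ only if the squeeze $M_g^-/M_g^+$ fails, which costs at most $1/D$ expected evaluations per trial. The result is a sequence of independent variates from $\tilde f$. Whether a copy starts a new block does not depend on that block. By Wald's identity the long-run cost is therefore $O(q/n+1/D)$ per variate.

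**Theorem 4.** *Let $f$ be a quasi-density on the line. Suppose that a table determines a hat $h\ge f$ and at most $N\le S$ disjoint closed intervals, called strips. Suppose that $f/h$ is non-increasing on each strip with values in $[e^{-\delta},1]$, where $S^{-3}\le\delta\le1$, and that the area below $h$ outside the strips is $O(S^{-4})A_f$.*

*Then $E_f=O(\delta)$ is attained without memory. For integers $1\le G\le N$ and $1\le\nu\le\log_2S$, we can attain*

$$E_f\lesssim4^\nu N\delta^2/G+S^{-4}\tag{7}$$

*with $O(G\log S)$ further table bits and $O(G\log^2S/\nu)$ bits of memory.*

*Proof.* The first claim follows by rejection from $h$, with the squeeze $e^{-\delta}h$ on the strips.

For (7) form groups of at most $K=\lceil N/G\rceil$ strips, and choose $D$ with $S^6\le D<2S^6$. Let $n\ge K$ be the largest power of two with

$$\lambda^2\delta\sqrt{2Kn}\le\alpha.\tag{8}$$

If there is no such $n$, then $2^\nu K\delta\gtrsim1$ and the first claim already gives (7). Otherwise $n\le D$ and $1/n\lesssim4^\nu K\delta^2$. Put $J=\lfloor\frac12\log_2(n/K)\rfloor$, so that $J+1\le\lambda$.

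For $0\le j\le J$ divide each strip by the equal area rule into $2^j$ *pieces of level $j$*, which have the same area below $h$. A group contains at most $D$ pieces. Let $u=\log(f/h)$. For a piece $I$ let $a_I$ be the value of $u$ at its right end minus the value at the right end of its parent. At level 0 we take $-\delta$ for the latter value. Then $0\le a_I\le\delta$, and

$$\tilde f=e^{-\delta}h\exp\Big(\sum_Ia_I1_I\Big)$$

is a squeeze. On each piece of level $J$ it equals $h$ times the value of $f/h$ at the right end.

In a group let $P$ be proportional to $h$ and let $\psi_I=1_I$. For a piece of level $j$ in a strip of $P$-probability $\pi$ put

$$b_I=\delta,\qquad n_I=2^{-j}n,\qquad c_I=\lambda2^{-j}\sqrt{n(\pi+1/K)}.$$

The first part of (a) holds by the choice of $J$. The sum of $\sqrt{\pi+1/K}$ over the strips is at most $\sqrt{2K}$, so (8) gives the second part.

For (b) choose a strip and a level $j$ with probability $2^j\delta c_I/\alpha$. By (a) these probabilities add up to at most one. Draw $V$ uniformly from $[-\delta,0]$. If $j=0$, return the strip if $u\ge V$ at its right end. If $j\ge1$, find by bisection the first piece of level $j$ with $u<V$ at its right end. If there is one and it is a right half, return its left sibling. Given the strip and the level, each piece $I$ is returned with probability $a_I/\delta$. So (b) holds with $q=O(\log S)$, and sampling from $\tilde f$ costs $\lesssim4^\nu K\delta^2$ evaluations per variate.

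Next we treat $f-\tilde f$ on the strips. Let $A_h$ be the area below $h$ on the strips. Choose a strip in proportion to its share of $A_h$, and draw $V$ uniformly from $[1-\delta,1]$. Find the first piece of level $J$ with $f/h<V$ at its right end, and reject if there is none. Draw $X$ from $h$ on this piece and accept if $V\le f(X)/h(X)$. A point $x$ can be proposed and accepted exactly when $\tilde f(x)/h(x)<V\le f(x)/h(x)$. So the accepted points have the sub-probability density $(f-\tilde f)/(\delta2^{-J}A_h)$.

Finally we choose among the following options, repeating until a variate is accepted:

- group $g$, with weight $M_g^+$;
- the procedure just described, with weight $\delta2^{-J}A_h$;
- one ordinary rejection step outside the strips, with the area below $h$ there as its weight.

This produces independent variates from $f$. As $A_h\le eA_f$, the second option contributes $O(\delta2^{-J}\log S)\lesssim2^\nu K\delta^2$ to $E_f$. The third contributes $O(S^{-4})$. ∎

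**Corollary 5.** *Let $1\le k\le S/\log^2S$. Without memory we have $E(\mathcal M_k)\lesssim k/S$ and $E(\mathcal L)\lesssim S^{-2}$. For integers $1\le G\le S$ and $1\le\nu\le\log_2S$, a memory of $O(G\log^2S/\nu)$ bits gives*

$$E(\mathcal M_k)\lesssim\frac{4^\nu k^2}{SG},\qquad E(\mathcal L)\lesssim\frac{4^\nu}{S^3G}.$$

*Proof.* We construct hats with at most $N=\lfloor S/(C\log S)\rfloor$ strips, described by $O(N\log S)$ bits. For large $C$ everything then fits into the table. If $G>N$ we use $N$ groups, which loses only a logarithmic factor. Put $\rho=S^{-5}$.

For $f\in\mathcal M_k$ let $k'=k+4\log S$ and $\delta=k'/N$. Use the grid of points $e^{-i\rho}$, $0\le i\le\lceil k'/\rho\rceil$. A grid point $x$ has class $r\in\{1,\dots,N\}$ if $e^{-r\delta}<f(x)\le e^{-(r-1)\delta}$. The table records where the class changes. On a cell whose left end has class $r$ put $h=e^{-(r-1)\delta}$. The cells with both ends of class $r$ form a strip.

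At most $N$ other cells have a left end $x$ in some class. Each has hat area at most $2e\rho xf(x)\le2e\rho A_f$. To the left of the grid put $h=1$. To the right of the leftmost grid point without a class put $h=e^{-k'}$. Each of these two parts has area at most $e^{-k'}\le S^{-4}A_f$. So Theorem 4 applies with $\delta\lesssim k/S$.

For $f\in\mathcal L$ we treat $x\ge0$; the other half is symmetric. By [6, Section VII.2] we have $f(x)\le e^{1-x/A_f}\le e^{1-x/2}$. The function $v(x)=x-\log f(x)$ is convex with slope at least 1. Consider the cells $[i\rho,(i+1)\rho]$ with $f\ge S^{-5}$ at both ends. On them $v=O(\log S)$, and the difference quotient $t_i$ of $v$ satisfies $0\le\log t_i=O(\log S)$. Give each such cell the label

$$\big(\lfloor v(i\rho)/\gamma\rfloor,\ \lfloor(\log t_i)/\gamma\rfloor\big),\qquad\gamma=C'\log^2S/S.$$

Both entries are non-decreasing in $i$. For large $C'$ there are thus at most $N/2$ runs of equal labels. A run without its first and last cell is a strip.

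If the second entry of the label is $j$, the slope of $v$ on the strip lies between $t=e^{j\gamma}$ and $te^\gamma$. As $v$ increases by at most $\gamma$ there, the strip has length at most $\gamma/t$. So $v(x)-tx$ is non-decreasing on the strip and increases by at most $\gamma(e^\gamma-1)\le2\gamma^2$. Let $x_0$ be the left end, and let $v_0$ be $v(x_0)$ rounded down to a multiple of $\gamma^2$. Then

$$h(x)=\exp\big(x-v_0-t(x-x_0)\big)$$

has the required properties with $\delta=3\gamma^2\lesssim S^{-2}$. On the removed cells and on the first cell without a label put $h=1$. Beyond that cell put $h=\min(S^{-5},e^{1-x/2})$. These parts have area $O(S^{-4})$, and Theorem 4 applies. ∎

**Theorem 6.** *Without memory we have $E(\mathcal H_{s,d})\lesssim S^{-\theta}$. Let $1\le G\le S$ and $\nu\ge1$ be integers with $2^\nu\le S^{\theta/2}$. With $O(G\log^2S/\nu)$ bits of memory we have $E(\mathcal H_{s,d})\lesssim4^\nu S^{1-2\theta}/G$ if $\theta\ge1/2$, and $E(\mathcal H_{s,d})\lesssim G^{-\theta/(1-\theta)}$ if $\theta<1/2$ and $\nu=1$.*

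*Proof.* Let $u_j$ interpolate $\log f$ on every dyadic cube of side $2^{-j}$, using a fixed tensor-product rule of degree $\lceil s\rceil-1$. By Taylor's theorem $|u_j-\log f|\le C2^{-js}$. Let $j_0$ be maximal with $2^{j_0d}\le S/(C'\log S)$. The table holds the coefficients of $u_{j_0}$ with accuracy $2^{-j_0s}$, and from now on $u_{j_0}$ denotes this rounded function. Rejection with hat and squeeze $\exp(u_{j_0}\pm C2^{-j_0s})$ costs $O(2^{-j_0s})$ evaluations, which proves the first claim.

At the cost of a logarithmic factor we may assume that $G$ is a power of $2^d$ and at most $2^{j_0d}$. The groups are $G$ congruent dyadic cubes, and on each we take $P$ proportional to $e^{u_{j_0}}$. Fix $J>j_0$, to be chosen below with $2^J\le S^C$, and put $\zeta=2^{-Js}$. Let $D$ be of the order of a sufficiently large fixed power of $S$.

For $j_0<j\le J$ expand $u_j-u_{j-1}$ on each cube of level $j$ into $O(1)$ monomials in local coordinates, with values in $[0,1]$. The coefficients $a_i$ are bounded by $b_i=C2^{-js}$, and each takes $O(1)$ evaluations. Let $\psi_i$ be the monomials rounded down to multiples of $1/D$ and extended by zero. Then $\tilde f=\exp(u_{j_0}+\sum a_i\psi_i)$ satisfies $|\log(f/\tilde f)|\le C\zeta$.

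We accept a variate $X$ from $\tilde f$ with probability $e^{-C\zeta}f(X)/\tilde f(X)$. With the squeeze $e^{-2C\zeta}$ this costs $O(J\zeta)$ expected evaluations.

A group has $O(2^{jd}/G)$ functions of level $j$, and they satisfy $\int\psi_i^2dP\le v_j=CG2^{-jd}$. Put $c_i=\lambda2^{(J-j)s}$, and let $n_i$ be the largest power of two not exceeding $\max(1,4^{(J-j)s}/v_j)$. This gives the first part of (a). With $\Gamma=\max_{j_0<j\le J}2^{j(d-2s)}/G$ and $J\le\lambda$ we get

$$\sum_ib_ic_i\le C\lambda^2\Gamma/\zeta,\qquad\sum_ib_ic_i/n_i\le C\lambda^2\zeta,\qquad n_i\le\max(1,\Gamma/\zeta^2).$$

Let $n$ be the largest power of two not exceeding $\alpha/(C\lambda^2\zeta)$. It exists because $\zeta\lesssim S^{-\theta}$ and $2^\nu\le S^{\theta/2}$. Then (a) and $n_i\le n$ hold provided that

$$2C\lambda^2\Gamma\le\alpha\zeta.\tag{9}$$

For (b) choose $i$ with probability $b_ic_in/(\alpha n_i)$, compute $a_i$, and keep $i$ with probability $|a_i|/b_i$. Thus (9) implies $E_f\lesssim2^\nu\zeta$.

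If $\theta\ge1/2$, replace $\Gamma$ in (9) by its upper bound $2^{j_0(d-2s)}/G$. The largest admissible integer $J$ then has $\zeta\lesssim2^\nu S^{1-2\theta}/G$. If $\theta<1/2$, insert $\Gamma=2^{J(d-2s)}/G$. For $\nu=1$ the largest admissible $J$ has $\zeta\lesssim G^{-\theta/(1-\theta)}$. In both cases $2^J\le S^C$, with $C$ independent of $D$. If this $J$ is at most $j_0$, the method without memory already costs $O(\zeta)$. ∎

## 4 Lower bounds

We use the customary family of perturbations by disjoint bumps; see [1] for its use in rejection sampling. The main argument is in the spirit of Wyner's common information [16]. Over a stretch of calls, the density and the output are conditionally independent given the initial memory and the evaluations. If these have small entropy, they can say little about the density and also little about the output. The two restrictions multiply.

We need the Sauer–Shelah lemma [14, 15]: a family of more than $\sum_{i<r}\binom Mi$ vectors in $\{\pm1\}^M$ shows all $2^r$ sign patterns on some set of $r$ coordinates. We also use Hoeffding's bound $\sum_{i\le M/4}\binom Mi\le2^Me^{-M/8}$.

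**Theorem 7.** *Let $0<\delta,\kappa\le1$ and $M\ge8S$. Suppose that $\mathcal F$ contains $f_\sigma=f_0+\sum_{j=1}^M\sigma_jg_j$ for all $\sigma\in\{\pm1\}^M$, where the $g_j$ are supported on disjoint cells and*

$$\int g_j=0,\qquad|g_j|\le\delta f_0,\qquad\frac\kappa M\le w_j:=\frac1{\delta^2A_{f_0}}\int\frac{g_j^2}{f_0}\le\frac1{\kappa M}.$$

*Then, with $c>0$ depending only on $\kappa$,*

$$E(\mathcal F)\ge\kappa\delta/32\qquad\text{if }2^m\le M/400,\tag{10}$$

$$E(\mathcal F)\ge\frac{c}{\log M}\min\Big(\delta,\frac{M\delta^2}m\Big)\qquad\text{if }1\le m\le\kappa^2M/104.\tag{11}$$

*Proof.* Some table is shared by at least $2^{M-S}>2^Me^{-M/8}$ vectors $\sigma$. These show all sign patterns on a set $I$ of at least $M/4$ coordinates. Select one vector for each pattern, and let $\sigma$ be uniformly distributed on the selected vectors. Then the table is fixed, and the signs $\sigma_j$, $j\in I$, are independent and uniform. It is enough to bound the average cost under this finite distribution.

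The functions $y_j=g_j/(\delta f_0)$ have disjoint supports and are bounded by 1. For a variate $X$ from $f_\sigma$ we have

$$\mathbb E_\sigma y_j(X)=\sigma_j\delta w_j,\qquad\mathbb E_\sigma y_j(X)^2\le2w_j.\tag{12}$$

To prove (10) consider a single call. Let $\mu_z$ be the sub-probability distribution of its output on the event that it makes no evaluation, if it starts with memory $z$. This does not depend on $\sigma$. Let $\mathcal V\subset\mathbb R^I$ be the span of the $2^m$ vectors $(\int y_j\,d\mu_z)_{j\in I}$. By (12), the $\ell^1$-distance of $(\sigma_j\delta w_j)_{j\in I}$ from $\mathcal V$ is at most the probability that the call evaluates $f_\sigma$.

Count zero as negative. The vectors of $\mathcal V$ cannot show all sign patterns on more than $\dim\mathcal V$ coordinates, as these coordinates satisfy a linear relation. Since $|I|\ge100\cdot2^m$, the number of their sign patterns is at most

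$$(e|I|/2^m)^{2^m}\le e^{0.06|I|}.$$

So with probability at least $1-e^{(0.06-1/8)|I|}\ge1/2$, the vector $\sigma$ differs from each of these patterns in at least $|I|/4$ places. The distance is then at least $\kappa\delta/16$, and (10) follows.

To prove (11) put

$$m'=\max(m,\kappa^2M\delta/104),\qquad v=\Big(\frac{104m'}{\kappa^2M\delta}\Big)^2,\qquad n=\lceil\kappa Mv\rceil.$$

Then $1\le v\le\delta^{-2}$ and $nw_j\le2v$. Consider any $n$ consecutive calls, and let $Y_j$ be the sum of $y_j$ over their outputs. From now on all inner products and norms use only the coordinates in $I$. By (12),

$$\mathbb E\langle\sigma,Y\rangle\ge\kappa^2M\delta v/4.\tag{13}$$

Let $T$ consist of the memory before these calls, the set of cells in which they evaluate $f_\sigma$, and the signs of those cells. Let $H$ be the entropy of $T$ in natural units, and $q$ the expected number of those cells. By subadditivity and concavity of entropy, the set of cells has entropy at most $q\log(eM/q)$. Hence

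$$H\le m+q\log(2eM/q).\tag{14}$$

Given the initial memory, a run that produces a particular value of $T$ is the same for all $\sigma$ that agree with this value. So $\sigma$ and $Y$ are conditionally independent given $T$. With $u(T)=\mathbb E(\sigma\mid T)$ this gives $\mathbb E\langle\sigma,Y\rangle=\mathbb E\langle u(T),Y\rangle$.

For any bounded random vector $Z$ and any fixed $u$, Jensen's inequality yields

$$\mathbb E\big(\langle u,Z\rangle\mid T=t\big)\le\log\frac1{\mathbb P(T=t)}+\log\mathbb Ee^{\langle u,Z\rangle}.\tag{15}$$

We apply this twice with $u=u(t)$ and average over $t$. First let $Z=\sigma$. As $\log\mathbb Ee^{\langle u,\sigma\rangle}\le|u|^2/2$, we obtain $\mathbb E|u(T)|^2\le2H$.

Next let $Z=Y/\sqrt v$. For $u\in[-1,1]^I$, (12) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathbb E_\sigma e^{\langle u,Z\rangle}\le\exp\Big(\frac{n\delta}{\sqrt v}\sum_ju_j\sigma_jw_j+4|u|^2\Big).$$

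Averaging over $\sigma$ shows that $\log\mathbb Ee^{\langle u,Z\rangle}\le(2v\delta^2+4)|u|^2\le6|u|^2$. So (15) gives $\mathbb E\langle\sigma,Y\rangle\le13\sqrt v\,H$.

Together with (13) this implies $H\ge2m'$. By (14) we get $q\log(2eM/q)\ge m'$, and therefore $q\ge m'/(2\log(2eM/m'))$. This holds for every stretch of $n\le2\kappa Mv$ calls. Dividing by $n$ proves (11). ∎

*Proof of Theorem 1.* The upper bounds follow from Corollary 5 and Theorem 6. For (i) use no memory. For (ii) take $\nu=1$ and $G=\lfloor m/(C\log^2S)\rfloor$. For (iii) assume $\varepsilon\le1$ and take $G=1$ and $\nu=\lceil\frac\varepsilon4\log_2S\rceil$.

For the lower bounds fix a non-zero smooth function $b$ with compact support in $(0,1)$, with $\int b=0$ and $|b|,|b'|,|b''|\le1$. Each of the following families satisfies the assumptions of Theorem 7 with a constant $\kappa$.

For $\mathcal M_k$ let $f_0(x)=\min(1,e^{-k}/x)$, which has integral $(k+1)e^{-k}$. Put $\delta=k/(2M)$ and

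$$g_j(x)=\delta f_0(x)\,b\big(j+(M/k)\log x\big).$$

The substitution $t=\log x$ shows that $\int g_j=0$ and $w_j=\frac k{(k+1)M}\int b^2$. On a cell the derivative of $f_\sigma$ has the sign of $-1-\sigma_j\delta b+\sigma_jb'/2$, which is not positive. So $f_\sigma\in\mathcal M_k$.

For $\mathcal L$ let $f_0(x)=1-x^2/2$ on $[0,1]$ and $f_0=0$ elsewhere. Put $g_j(x)=M^{-2}b(Mx-j+1)$ and $\delta=2M^{-2}$. Then $f_\sigma$ is concave and decreasing on $[0,1]$, with integral $5/6$.

For $\mathcal H_{s,d}$ let $M$ be a $d$-th power, $f_0=1$ and $\delta=c'M^{-\theta}$. Divide the cube into $M$ congruent cubes. Let $g_j$ be $\delta\prod_ib(x_i)$, rescaled to the $j$-th cube. For small $c'$ all $\log f_\sigma$ lie in the Hölder unit ball.

Now take $M$ of order $CS$ with a large constant $C$. Then (10) gives (i), and (11) gives (ii) except for $\theta<1/2$. In that case take $M$ of order $\max(CS,m^{1/(1-\theta)})$. The minimum in (11) is then of order $\delta$, that is, of order $\min(S^{-\theta},m^{-\theta/(1-\theta)})$. ∎

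Table 1 shows some of the resulting orders.

| Class | $m\le\log_2S$ | $m=C\log^2S$ | $m=S^{1/2}$ | $m=S$ |
|---|---|---|---|---|
| monotone, $k$ fixed | $S^{-1}$ | $S^{-1}$ | $S^{-3/2}$ | $S^{-2}$ |
| log-concave | $S^{-2}$ | $S^{-3}$ | $S^{-7/2}$ | $S^{-4}$ |
| Hölder, $s=4$, $d=1$ | $S^{-4}$ | $S^{-7}$ | $S^{-15/2}$ | $S^{-8}$ |
| Hölder, $s=2$, $d=3$ | $S^{-2/3}$ | $S^{-2/3}$ | $S^{-5/6}$ | $S^{-4/3}$ |
| Hölder, $s=1$, $d=3$ | $S^{-1/3}$ | $S^{-1/3}$ | $S^{-1/3}$ | $S^{-1/2}$ |

Table 1: The optimal number of evaluations per variate according to Theorem 1, up to powers of $\log S$.

For monotone densities the quantity $k$ in Hörmann's bound turns out to have a second meaning. Up to logarithmic factors, it is the amount of memory below which no generator can improve on that bound.

For smooth densities there are three ranges. If $s>d$, a constant number of registers of $\log S$ bits already improves the exponent. If $d/2<s\le d$, memory starts to help at about $S^{1-\theta}$ bits, and beyond that point table and memory work together. If $s\le d/2$ they are alternatives, and only the better of the two matters.

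## 5 Conclusions

For the three classes considered, classical table methods are optimal up to logarithmic factors among all exact generators that keep at most $\log_2S$ bits between calls. For $C\log^2S\le m\le S$ we have found the whole trade-off, again up to such factors. For monotone densities with a fixed bound, it says that the product of table size, memory size and evaluations per variate is essentially constant. For log-concave densities, memory of order $\log S$ is necessary and sufficient to improve the exponent of the classical method.

These results concern evaluations and persistent storage only. The logarithmic factors in our upper bounds are large, and we have not bounded the arithmetic needed for the transition probabilities in Lemma 2. It remains open whether the same orders can be reached with constant expected time per variate.
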